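# On the Identifiability of Cyclic Additive Noise Models with Arbitrary Smooth Noise

Claude

*Autonomous unpublished manuscript*

## Abstract

We consider two variables, each of which is a function of the other plus independent noise. Mooij, Janzing, Heskes and Schölkopf proved that the causal graph of such a model is generically identifiable when all noise is Gaussian, and left the non-Gaussian case open. We settle this case for positive smooth noise densities, without tail or genericity assumptions. A contractive feedback loop can be mistaken for an acyclic model only if one mechanism is affine and the noise variables are either both Gaussian or a matched log-gamma pair. Conversely, every smooth loop of this form has an acyclic equivalent. Examples show that contractivity cannot be replaced by unique solvability, and that the conclusion does not extend from the graph to the mechanisms.

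## 1 Introduction

Causal discovery from observational data needs assumptions that tie the causal graph to the joint distribution. For two dependent variables, conditional independences cannot separate $X\to Y$, $Y\to X$ and $X\leftrightarrows Y$. One assumption that can separate them is that the noise is additive.

The consequences of this assumption are well understood when feedback is excluded. Hoyer *et al.* [2] showed that the causal direction is generically identifiable. Zhang and Hyvärinen [3] described the exceptions, and Peters *et al.* [4] treated many variables.

With feedback, most results take one of two routes (see [5] for a recent review of causal discovery). The first keeps the mechanisms linear and uses independent component analysis [6, 7]. The second allows nonlinear mechanisms but uses interventions [8, 9]. The work closest to ours is that of Mooij *et al.* [1], which is both nonlinear and observational. Their Theorem 1 compares two bivariate models in which all four noise variables are Gaussian. If the distributions agree, then so do the graphs, unless all mechanisms are affine or the models belong to a family described by a differential equation. To our knowledge, no corresponding classification is available for other noise distributions.

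Here we allow both models to have arbitrary positive smooth noise densities, and we list all cases in which a loop goes unnoticed. In particular, a loop with two non-affine mechanisms is always detectable. The difficulty, compared with [2, 3], is the Jacobian in the density of a cyclic model. We show that it leads to a Riccati equation for the slope of one mechanism. The slope then extends to the complex plane, where its poles can be counted.

## 2 Bivariate additive noise models

A model $\mathcal M$ consists of the equations

$$X=f_X(Y)+E_X,\qquad Y=f_Y(X)+E_Y,\qquad E_X\perp\!\!\!\perp E_Y .$$

Its graph contains $Y\to X$ if $f_X$ is nonconstant, and $X\to Y$ if $f_Y$ is nonconstant. The model is *cyclic* if both arrows are present.

**Regular models**
We call $\mathcal M$ *regular* if the noise variables have positive smooth ($C^\infty$) densities on $\mathbb R$, the mechanisms are $C^2$, and, as in [1],

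$$\sup_{x,y}|f_X'(y)f_Y'(x)|<1. \tag{1}$$

For acyclic models, (1) holds automatically.

**The induced density**
Under (1), the equations have a unique solution [1, Lemma 1], whose density is

$$p(x,y)=p_{E_X}\big(x-f_X(y)\big)\,p_{E_Y}\big(y-f_Y(x)\big)\,\big(1-f_X'(y)f_Y'(x)\big). \tag{2}$$

Two models are *equivalent* if they induce the same density.

**Scores**
The *score* of a positive density on $\mathbb R$ is the derivative of its logarithm. An *exponential polynomial* is a finite complex linear combination of functions $y^ke^{\lambda y}$ with $\lambda\in\mathbb C$. Integrability of the density implies the following.

> **(N)** A score has a zero. It is not constant, not periodic, and not a bounded exponential polynomial. If it has limits $s_\pm$ at $\pm\infty$, then $s_+\le 0\le s_-$.

## 3 Identifiability

### 3.1 The main result

We begin with loops that have an affine mechanism. A change of variables reduces these to the linear acyclic case solved in [3, Lemma 7]. We include a proof because our regularity assumptions differ.

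**Lemma 1** *Let $\mathcal M$ be regular with $f_X(y)=Cy+D$ and $C\ne0$. There is a $C^2$ function $h$ with $Y-h(X)\perp\!\!\!\perp X$ if and only if the noise is of one of the two kinds below. Up to an additive constant, $h$ is then given by the accompanying formula.*

- **(G)** *$E_X,E_Y$ are Gaussian, with variances $\sigma_X^2,\sigma_Y^2$:*
$$h(x)=\frac{\sigma_X^2f_Y(x)+C\sigma_Y^2\,x}{\sigma_X^2+C^2\sigma_Y^2}.$$
- **(LG)** *For some $\lambda\neq0$, the variables $e^{\lambda E_X}$ and $e^{-C\lambda E_Y}$ are gamma distributed, with arbitrary shapes and rates $\gamma_X,\gamma_Y$:*
$$h(x)=\frac1{C\lambda}\log\big(\gamma_Xe^{\lambda(x-D)}+\gamma_Ye^{C\lambda f_Y(x)}\big).$$

**Proof.** By (1), $S=E_X+CE_Y=X-Cf_Y(X)-D$ is the image of $X$ under an increasing $C^2$ diffeomorphism. So we are asking whether $W=E_Y-n(S)$ is independent of $S$ for some $C^2$ function $n$.

Suppose it is. Then $p_{E_X}(s-Cv)p_{E_Y}(v)=p_S(s)p_W(v-n(s))$, so the scores $a,b,\rho$ of $E_X,E_Y,W$ satisfy

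$$b(v)-Ca(s-Cv)=\rho(v-n(s)). \tag{3}$$

Put $\tau(s)=s-Cn(s)$. Differentiating (3) in $s$ and then substituting $v=w+n(s)$ gives

$$Ca'(\tau(s)-Cw)=n'(s)\rho'(w).$$

Since $a$ is nonconstant, $n'$ has no zeros. If $\tau$ were constant, (3) would make $b$ constant. Differentiating again, at a point where $\tau'\neq0$, gives $a''=\lambda a'$ for a real constant $\lambda$. Hence $a'(u)\propto e^{\lambda u}$ and $\rho'(w)\propto e^{-C\lambda w}$, and (3) gives $b'(v)\propto e^{-C\lambda v}$. The integrable solutions are (G) if $\lambda=0$ and (LG) otherwise.

Conversely, in case (G) the residual of the linear regression of $E_Y$ on $S$ is independent of $S$. In case (LG), the sum $\gamma_Xe^{\lambda E_X}+\gamma_Ye^{-C\lambda E_Y}$ is independent of the ratio of its terms, and hence of $S$, by the classical beta–gamma property (cf. [10]). Take $W$ to be the logarithm of this sum divided by $-C\lambda$. These choices give the stated formulas. Finally, the conditional law of $Y$ given $X$ determines $h$ up to a constant. $\square$

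Our main result says that no other loop can be hidden.

**Theorem 1** *Let $\mathcal M$ and $\tilde{\mathcal M}$ be equivalent regular models. Then their graphs coincide, unless:*

- *either: both are acyclic, with graphs $X\to Y$ and $Y\to X$;*
- *or: after possibly exchanging the models and the variables, $\mathcal M$ is cyclic, $f_X(y)=Cy+D$, the noise of $\mathcal M$ is of kind (G) or (LG), $\tilde f_X$ is constant, and $\tilde f_Y$ is the corresponding function $h$ plus a constant.*

*Conversely, every regular cyclic model with $f_X(y)=Cy+D$, smooth $f_Y$, and noise of kind (G) or (LG) is equivalent to a regular acyclic model.*

The first alternative involves no feedback and is the one studied in [2, 3].

**Corollary 1** *Let $\mathcal M$ be regular and cyclic. Suppose that neither mechanism is affine, or that the noise variables are neither both Gaussian nor both multiples of logarithms of gamma variables. Then every equivalent regular model is cyclic.*

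The theorem also removes the differential equation from Theorem 1 of [1].

**Corollary 2** *If two equivalent regular models have only Gaussian noise, then their graphs coincide or all four mechanisms are affine.*

**Proof.** In the first alternative, $\partial_x\partial_y\log p$ is both a function of $x$ alone and a function of $y$ alone. It is a nonzero multiple of each of the two nonzero slopes, so these are constant. In the second alternative, the increasing map $x\mapsto x-Cf_Y(x)-D$ sends the Gaussian variable $X$ to the Gaussian variable $S$. It is therefore affine, and so are $f_Y$ and $h$. $\square$

### 3.2 Reduction and basic equations

A model with exactly one arrow makes $X$ and $Y$ dependent, so it is not equivalent to a model without arrows. The converse in Theorem 1 follows from Lemma 1. By the same lemma, it only remains to prove the following.

**Proposition 1** *If a regular cyclic model $\mathcal M$ is equivalent to a regular model $\tilde{\mathcal M}$ with $\tilde f_X$ constant, then $f_X$ is affine.*

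For the rest of Section 3 we assume that $f_X$ is not affine, and we derive a contradiction. Write $f=f_X$, $g=f_Y$, $h=\tilde f_Y$, and

$$\psi=f'(y),\qquad \phi=g'(x),\qquad\theta=h'(x),\qquad \mu=\theta-\phi,$$
$$u=x-f(y),\quad v=y-g(x),\quad w=y-h(x),\quad J=1-\phi\psi,\quad H=1-\theta\psi .$$

Both $\phi$ and $\psi$ are bounded, with $\sup|\phi|\sup|\psi|<1$. At a fixed $x$ with $\phi(x)\neq0$, equality of the two densities (2) is a smooth differential equation for $f$. Hence $f$ is smooth.

Let $a,b,\rho,\kappa$ be the scores of $E_X,E_Y,\tilde E_Y,X$. Equality of the densities gives

$$a(u)\,du+b(v)\,dv+dJ/J=\rho(w)\,dw+\kappa(x)\,dx. \tag{4}$$

We omit the arguments of the scores when they are as in (4). The vector fields

$$\xi=\partial_y+\psi\partial_x,\qquad\eta=\partial_x+\phi\partial_y,\qquad\zeta=\partial_x+\theta\partial_y$$

annihilate $u$, $v$ and $w$, respectively. Evaluating (4) on $\partial_x,\partial_y,\eta,\xi$ yields

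$$a-\phi b-\phi'\psi/J=\kappa-\theta\rho, \tag{5}$$
$$b-\psi a-\phi\psi'/J=\rho, \tag{6}$$
$$Ja+\mu\rho=\kappa-(\eta J)/J, \tag{7}$$
$$\phi\psi'+\phi'\psi^2=J\,(Jb-H\rho-\kappa\psi). \tag{8}$$

For fixed $x$ with $\phi(x)\ne0$, equation (8) is a Riccati equation for $\psi$. With $\chi=1/\psi$, it reads

$$\phi'-\phi\chi'=(\chi-\phi)\big[(\chi-\phi)b-(\chi-\theta)\rho-\kappa\big]. \tag{9}$$

Eliminating unknown functions with such vector fields is Abel's method. The idea of looking for singularities where two families of level curves are tangent also comes from web geometry [11]. Besides Picard's great theorem and elementary facts on elliptic functions, we use three classical results.

- **(T1)** A local solution of a Riccati equation whose coefficients are holomorphic on a disc extends meromorphically to that disc [12].
- **(T2)** (Briot–Bouquet) If $F$ is meromorphic on $\mathbb C$ and $F,F'$ are algebraically dependent, then $F$ is rational, rational in some $e^{\nu y}$, or elliptic [12, 13].
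- **(T3)** (Hadamard) If $P\neq0$ is entire of order at most one, then $(P'/P)'=-\sum_k(y-z_k)^{-2}$, summed over the zeros of $P$ with multiplicity.

### 3.3 The boundary cases

**Lemma 2** *The product $\phi\theta\mu$ does not vanish identically.*

**Proof.** Suppose that it does.

*Step 1: one factor vanishes identically.* Let $Z=\{x:\phi=\phi'=\theta=0\}$ and $x_0\in Z$. By (5), $a$ is constant on $x_0-f(\mathbb R)$. So for each fixed $y$ we have $\psi a'(u)=0$ for $x$ near $x_0$. There, the $x$-derivative of (6) becomes

$$\theta\rho'(w)-\phi b'(v)-\phi'\psi'/J^2=0 .$$

Choose $y$ with $\psi'(y)\ne0$. Wherever $\phi\neq0$ we have $\theta\in\{0,\phi\}$, so $|\phi'|\le \mathrm{const}\cdot|\phi|$. Gronwall's inequality for $\phi^2$ gives $\phi=0$ near $x_0$. Choosing instead $y$ with $\rho'(y-h(x_0))\neq0$ then gives $\theta=0$ near $x_0$.

Thus $Z$ is open and closed. Since $g$ is nonconstant, $Z$ is empty. The $C^1$ curve $(\phi,\theta)$ lies in the union of three lines and meets the origin only with nonzero velocity, so it stays in one line. Hence $\mu\equiv0$ or $\theta\equiv0$.

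*Step 2: the case $\mu\equiv0$.* Here $E_Y\perp\!\!\!\perp X$. For fixed $v$, the map $x\mapsto x-f(v+g(x))$ is strictly increasing, so

$$P\big(E_X\le x-f(v+g(x))\big)=P(X\le x\mid E_Y=v)=P(X\le x).$$

The right side does not depend on $v$. Hence $f$ is constant, a contradiction.

*Step 3: if $\theta\equiv0$, then $\psi$ is monotone.* Now $X\perp\!\!\!\perp Y$, and $g$ is smooth for the same reason as $f$. If $g$ were affine, we could apply Lemma 1 with the variables exchanged. Its function is unbounded in case (LG), and is constant in case (G) only if $f$ is affine. So $g$ is not affine, and $\phi\phi'\ne0$ on some interval $I_0$.

By (7), $a=(\kappa+\phi\rho)/J-(\eta J)/J^2$, where $\rho$ depends on $y$ only. The identity $\xi a=0$ becomes

$$2(\eta J)(\xi J)=J\big[(\kappa+\phi\rho)\,\xi J+\xi\eta J-J\,\xi(\kappa+\phi\rho)\big].$$

Both sides are finite sums of products of a function of $x$ and a function of $y$. So this is an identity in $C^\infty(I_0)\otimes_{\mathbb R} C^\infty(\Omega)$, where $\Omega=\{y:\psi'\neq0\}$.

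Invert the nonzero polynomials in $1/\phi$ in the first ring, and the nonzero polynomials in $\psi$ in the second. These functions have discrete zero sets, so they are not zero divisors. We obtain two algebras $R_1,R_2$ without nilpotents over the field $k=\mathbb R(z)$, with $z$ acting as $1/\phi$ and as $\psi$, respectively. In $R_1\otimes_kR_2$, putting $\omega=\phi'/\phi^3$, we have

$$J=0,\qquad \eta J=-\phi^2(\omega+\psi'),\qquad \xi J=-\phi(\omega+\psi').$$

Therefore $(\omega\otimes1+1\otimes\psi')^2=0$.

Suppose $\psi'\notin k$. Apply to the second factor a $k$-linear functional that sends $1$ to $0$ and $\psi'$ to $1$. This shows $\omega\in k$. Then $(\omega+\psi')^2=0$ in $R_2$, so $\psi'\in k$ after all.

Hence $Q(\psi)\psi'=P(\psi)$ on $\Omega$ for coprime polynomials $P,Q$. At a finite endpoint of a component of $\Omega$, we would have $P(\psi)=0\ne Q(\psi)$. An equilibrium would then be reached in finite time, which is impossible. So $\Omega=\mathbb R$. Thus $\psi$ is strictly monotone, with finite limits $\psi_\pm$. Also $\psi'=P(\psi)/Q(\psi)$ has limits at $\pm\infty$, and these must be zero.

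*Step 4: the case $\theta\equiv0$ is impossible.* Replacing $Y$ by $-Y$ if necessary, assume $\psi_+\neq0$. Divide (5) by $\phi$ and apply $\eta$. For fixed $x$ with $\phi(x)\ne0$ and $y\to+\infty$, the result has the form

$$a'(u)-\big(\ell(x)+o(1)\big)\,a(u)=c(x)+o(1),\qquad \ell=\frac{\phi'}{\phi(1-\psi_+\phi)} .$$

If $\ell$ were constant, $\phi$ would be a bounded nonconstant solution of a logistic equation. It would tend to $1/\psi_+$ at one end, contrary to (1).

Subtracting the relations for two different values of $\ell$, at the same $u$, shows that $a(u)$ has a finite limit $a_\infty$ as $\psi_+u\to-\infty$. By (5), $b$ has a finite limit $b_+$ at $+\infty$. Subtracting from (5) its limit as $y\to+\infty$ gives

$$a(u)-a_\infty=\phi\,\big(b(v)-b_+\big)+\phi'\Big(\frac{\psi}{J}-\frac{\psi_+}{1-\phi\psi_+}\Big).$$

Now fix $u$, put $x=u+f(y)$ and let $y\to+\infty$. Then $|x|\to\infty$, and $v\to+\infty$ by (1). Since $\phi$ is bounded, $\phi'(x)\to0$ along a sequence. Hence $a(u)=a_\infty$ for every $u$, contrary to (N). $\square$

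### 3.4 Continuation to the complex plane

Call a function of $(x,y)$ *explicit* if it is a quotient, with nonvanishing denominator, of polynomials in $\psi,\phi,\theta,\kappa$ and their derivatives.

**Lemma 3** *Consider an open rectangle on which $g,h$ are smooth and $\mu H\ne0$. On some smaller rectangle, (4) has a solution $(a_*,b_*,\rho_*,\kappa_*)$ for which $a_*(u),b_*(v),\rho_*(w)$ are explicit. It is either the* true *solution $(a,b,\rho,\kappa)$, or an* auxiliary *solution with $b_*=0$ and $\kappa_*=\mu'/\mu$.*

**Proof.** Put $\Lambda=-H^{-1}\zeta\log|J/\mu|$. Dividing (7) by $\mu$ and applying $\zeta$ shows that $a'(u)-\Lambda a(u)$ is explicit. Applying $\xi$ shows that $(\xi\Lambda)\,a(u)$ is explicit. Near a point where $\xi\Lambda\ne0$, it follows that $a$ is explicit. So are $\rho$ and $b$, by (7) and (6).

If $\xi\Lambda\equiv0$, then locally $\Lambda=a_*(u)$ for some function $a_*$. The form $a_*(u)\,du+d\log|J/\mu|$ is closed and vanishes on $\zeta$, so locally it equals $\rho_*(w)\,dw$. Evaluating it on $\partial_y$ shows that $\rho_*(w)$ is explicit. $\square$

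Equations (5)–(9) follow from (4), so they also hold for the starred solution. The next lemma adapts a classical argument on addition theorems (cf. [14]).

**Lemma 4** *Suppose that on an open rectangle*

$$F(y-t)\sum_{i=1}^nq_i(t)Q_i(y)=\sum_{j=1}^mp_j(t)P_j(y),$$

*where all functions are smooth and $\sum q_iQ_i$ has no zeros. After shrinking the rectangle, $F$ is analytic and satisfies a nontrivial polynomial differential equation with constant coefficients. If the $p_j$ and $q_i$ are analytic, then $F$ extends meromorphically to $\mathbb C$.*

**Proof.** We may assume $F\neq0$. After shrinking and removing linear relations, the Wronskians $W(p)$ and $W(q)$ have no zeros. For each $y$, the functions $p_j(t)$ and $q_i(t)F(y-t)$ are linearly dependent. So their Wronskian at a fixed $t_0$ vanishes, which is a polynomial differential equation for $F$. It is nontrivial: substituting $F(s)=e^{-\lambda s}$ gives an exponential factor times a polynomial in $\lambda$ with leading term $W(p)W(q)\lambda^{mn}$.

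Among all nontrivial polynomial equations that $F$ satisfies on some subinterval, take one of least order, and then of least degree in the highest derivative. Its partial derivative with respect to the highest derivative is nonzero somewhere along $F$. Near that point, $F$ is analytic by the implicit function theorem.

Now let $p_j,q_i$ be analytic, and translate so that the $t$-interval contains $0$. Expanding in powers of $t$ gives a homogeneous linear system for $(Q_i,P_j)$ over the integral domain $\mathbb R[F,F',\dots]$. It has a nonzero solution at each $y$, so its maximal minors vanish. Hence it has a nonzero solution in that domain, which we use from now on.

The $p_j$ are independent, so not all $Q_i$ vanish. The $q_i$ are independent, so $\sum q_iQ_i\not\equiv0$. Therefore, for every complex $t$ on a sufficiently small circle $|t|=\varepsilon$, the identity expresses $F(y-t)$ rationally in $F(y),F'(y),\dots$. This continues $F$ meromorphically from a disc of radius $r>2\varepsilon$ to the concentric disc of radius $r+\varepsilon$, and hence to $\mathbb C$. $\square$

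Put $T=\psi/J=1/(\chi-\phi)$, which is bounded on $\mathbb R^2$. Call $x$ *degenerate* if $1$, $T(x,\cdot)$ and $\rho(\cdot-h(x))$ are linearly dependent, that is, if

$$\rho(y-h(x))=\frac{c_1}{\chi(y)-\phi(x)}+c_2\quad\text{for all }y,\qquad c_1\neq0. \tag{10}$$

The degenerate points form a closed set. We need two observations.

**(P)** Suppose that functions $\chi,b,\rho$ meromorphic on $\mathbb C$ satisfy (9) for $x$ in an interval on which $g$ and $h-g$ have countable level sets. Then every pole $t$ of $b$ satisfies $\chi(g(x)+t)=\phi(x)$ on that interval. Indeed, for all but countably many $x$, the functions $\chi$ and $\rho(\cdot-h(x))$ are finite at $g(x)+t$. The coefficient of $b$ in (9) must then vanish there.

**(D)** Suppose that $\psi$ is rational in $e^{\nu y}$ with $\nu$ real, and that a degenerate point exists. By (10) and (8) at that point, $\rho$ and $b$ are rational in $e^{\nu y}$ and bounded on $\mathbb R$. Being nonconstant, $b$ has a pole in $\mathbb C$.

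**Lemma 5** *The functions $\psi,b,\rho$ are analytic on $\mathbb R$. There is an open interval $I$ on which $g,h,\kappa$ are analytic and $g,h,h-g$ are nonconstant, and whose finite endpoints, if any, are degenerate.*

**Proof.** *Step 1: smoothness in $x$.* By Lemma 2, $\phi\theta\mu\ne0$ on an open interval $I_0$. Regard the difference of the two log-densities as a function of $(x,g,\phi,h)$ with parameter $y$. Its partial derivatives in $\phi$ and $h$ are $-T$ and $\rho(y-h)$.

If these were proportional for every $x\in I_0$, the zero set of $\rho$ would be invariant under an interval of translations, contrary to (N). So at some point of $I_0$ they are independent. The implicit function theorem, applied with two values of $y$, expresses $(\phi,h)$ smoothly in $(x,g)$. After shrinking $I_0$, both $g$ and $h$ are smooth on it.

*Step 2: analyticity in $y$.* Apply Lemma 3 on a rectangle over $I_0$ where $\psi'H\neq0$. Then apply Lemma 4 to $b_*$ with $t=g(x)$, and to $\rho_*$ with $t=h(x)$. Both are analytic on a smaller rectangle, so by (8), $\psi$ is analytic and nonconstant on some open interval. Let $U$ be a maximal such interval.

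Solve (8) for the true score $b$ and apply $\eta$:

$$\frac{\mu H}{J}\,\rho'(w)=\eta\Big(\frac HJ\Big)\rho(w)+\eta\Big(\frac{\kappa\psi}J+\frac{\phi\psi'+\phi'\psi^2}{J^2}\Big).$$

For fixed $x\in I_0$, the coefficients are analytic in $y\in U$. So $\rho(y-h(x))$, and by (8) also $b(y-g(x))$, is analytic on $U$ away from the discrete zeros of $H(x,\cdot)$. Consequently, outside countable sets, $\rho$ is analytic on $U-h(I_0)$ and $b$ is analytic on $U-g(I_0)$.

Suppose $y_1$ is a finite endpoint of $U$. Since $g$ and $h$ are strictly monotone on $I_0$, these two open sets contain $y_1-h(x)$ and $y_1-g(x)$ for all $x\in I_0$. For a suitable $x$, the coefficients of (8) are therefore analytic at $y_1$, and so is $\psi$. This contradicts maximality, so $U=\mathbb R$.

By (8), $b$ is analytic at $s$ whenever $\rho$ is analytic at $s+g(x)-h(x)$ for some $x\in I_0$. So $b$ is analytic everywhere. Then (8) shows that $\rho$ is a continuous quotient of analytic functions, and hence analytic.

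*Step 3: analyticity in $x$.* Rewrite (8) as

$$T\,(\phi'T-\mu\rho+\kappa)=b-\rho-\phi\psi'/J^2 . \tag{11}$$

At a nondegenerate point, the analytic functions $T^2,T\rho,T$ of $y$ are linearly independent. Evaluating (11) at three values of $y$ expresses $(\phi',\mu,\kappa)$ analytically in $(g,\phi,h)$ near that point. Since $g'=\phi$ and $h'=\phi+\mu$, the functions $g,h,\kappa$ are analytic there.

It remains to find a nondegenerate point in $I_0$. We can then take $I$ to be its component in the set of nondegenerate points. Suppose (10) holds throughout $I_0$. Then an interval of translates of $\rho$ all have the same Schwarzian derivative as $\psi$, so this Schwarzian is constant. Thus $\psi$ is a real Möbius function of $y$, $\tan\nu y$ or $e^{\nu y}$, and boundedness leaves only the last option. By (D) and (P), $\chi(g+t)=\phi$ on $I_0$ for some $t$. By (10), $g(x)+t-h(x)$ is then a pole of $\rho$ for every $x\in I_0$. This is impossible because $\mu\ne0$. $\square$

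Now fix a starred solution on a rectangle in $I\times\mathbb R$ where $\phi\theta\mu H\neq0$. By Lemma 4, $b_*$ and $\rho_*$ extend meromorphically to $\mathbb C$.

The same holds for $\psi$. Suppose it is meromorphic on a disc, and let $y_1$ be a boundary point. For all but countably many $x$ in the rectangle, the coefficients of the starred equation (8) are holomorphic at $y_1$. By (T1), $\psi$ extends across $y_1$. So there is no largest such disc.

By the identity theorem, the starred equations (8), (9) and (11) hold for complex $y$ and for all $x\in I$ outside a discrete set. Moreover, since the solution is explicit, a real translate of each of $b_*$ and $\rho_*$ lies in the field

$$L=\mathbb C(\psi,\psi',\psi'',\dots).$$

### 3.5 The case in which $g$ is affine on $I$

Here $\phi$ is a nonzero constant, so $J$ and $T$ depend on $y$ only. Divide the starred equation (9) by $\chi-\phi$. At a root of $\chi=\phi$ the left side would have a pole, whereas the right side is finite for a suitable $x$. Hence $J$ has no complex zeros, and $T$ is entire.

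**Step 1: $a_*,b_*,\rho_*$ are exponential polynomials.**
The field $L$ is finitely generated. Indeed, by (8) it lies in the field generated by $\psi$ and the derivatives of one translate each of $b_*$ and $\rho_*$, and these satisfy polynomial differential equations.

Let $K$ be the fraction field of the complex-valued analytic functions on $I$. Let $\mathcal O=K\otimes_{\mathbb C}L$, viewed as a ring of functions of $(x,y)$. It is a localization of the coordinate ring of a smooth affine $K$-variety of dimension $\operatorname{trdeg}L$. So it is a normal Noetherian domain, and is the intersection of its localizations at primes of height one, which are discrete valuation rings [15].

We use two facts about such a prime $\mathfrak p$.

- If a derivation of $\mathcal O$ annihilates a fraction with a pole at $\mathfrak p$, then it preserves $\mathfrak p$. To see this, write the fraction as a unit times a negative power of a uniformizer, and differentiate.
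- The derivation $\partial_y$ does not preserve $\mathfrak p$. Otherwise, take a nonzero element $\sum k_i(x)l_i(y)$ of $\mathfrak p$ with the fewest terms, normalized by $l_1=1$. Its $y$-derivative has fewer terms and so vanishes. The element would lie in $K$ and be a unit.

The functions $a_*(u)$ and $\rho_*(w)$ are fractions of $\mathcal O$. Suppose one of them has a pole at $\mathfrak p$. By (7) both do, because $J$ and $\mu$ are units. Then $\xi$ and $\zeta$ preserve $\mathfrak p$, and so does $\xi-\psi\zeta=H\partial_y$. Hence $H\in\mathfrak p$. In particular, $\theta$ is nonconstant, since otherwise $H$ would be a unit.

Applying $\theta^{-1}\zeta$ repeatedly to $\psi-1/\theta\in\mathfrak p$ shows that every derivative of $\psi$ is congruent to an element of $K$. So the residue field of $\mathfrak p$ is $K$. Since $\mathfrak p$ has height one, $\operatorname{trdeg}L=1$.

The function $T$ is nonconstant, entire, and real and bounded on $\mathbb R$. By (T2), it is a real trigonometric polynomial, say with top frequency $\omega>0$. Then $\rho_*$ has a real period, so by (N) the starred solution is auxiliary. From (11),

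$$\rho_*(y-h(x))=\frac{\kappa_*T+\phi T'}{\mu T-1}\longrightarrow\frac{\kappa_*+i\omega\phi}{\mu}\qquad(\operatorname{Im}y\to-\infty),$$

uniformly in $\operatorname{Re}y$. The limit is therefore independent of $x$. Its imaginary part shows that $\mu$, and hence $\theta$, is constant. This is a contradiction.

Thus $a_*(u)$ and $\rho_*(w)$ lie in $\mathcal O$, and by (6) so does $b_*(v)$. For each of $a_*,b_*,\rho_*$, an interval of translates therefore spans a finite-dimensional space. This is Levi-Civita's equation: each function satisfies a linear differential equation with constant coefficients, and so is an exponential polynomial.

**Step 2: the contradiction.**
Let $V$ be the complex span of the translates of $a_*$. By (5), $F(-f(y))$ is an exponential polynomial in $y$ for every $F\in V$.

If $V$ contains the identity function, then $J$ is an exponential polynomial without zeros. By (T3), $J'/J$ is constant. As $J$ is positive and bounded on $\mathbb R$, it is constant, so $f$ is affine.

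Otherwise $a_*=\alpha+F'$ with $\alpha$ constant and $F\in V$. By (6),

$$M:=J'/J-\alpha\psi=\rho_*(w)-b_*(v)-\partial_yF(x-f(y))$$

is an exponential polynomial in $y$. We claim that it is constant.

- Suppose $a_*$ is nonconstant. Then $V$ contains some $e^{\lambda u}$ with $\lambda\ne0$. So $P=e^{-\lambda f}$ and $P_1=JP=P+\phi P'/\lambda$ are exponential polynomials, and $M=P_1'/P_1+(\alpha/\lambda-1)P'/P$. Since $M$ has no poles, (T3) gives $M'=0$.
- Suppose $a_*$ is constant. If the solution were the true one, $\rho$ would be unbounded by (N). There would be no degenerate points, so $I=\mathbb R$. Then $a$ would be analytic on $\mathbb R$ by (5), and hence constant, contrary to (N). So the solution is auxiliary and $b_*=0$. By (5), $\rho_*$ is constant, and hence so is $M$.

The definition of $M$ now gives $\phi T'=-M(1+\phi T)-\alpha T$. A bounded real solution of a first-order linear equation with constant coefficients is constant. So $f$ is again affine, a contradiction.

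### 3.6 The case in which $g$ is not affine on $I$

We say that $t\in\mathbb C$ has type A, B or C if the corresponding identity holds on $I$:

$$\text{A: }\ \chi(g+t)=\phi,\qquad\text{B: }\ \chi(h+t)=\phi,\qquad\text{C: }\ \chi(h+t)=\theta .$$

Let $\Gamma$ be the group of complex periods of $\psi$. Two numbers of the same type differ by an element of $\Gamma$.

The argument for (P) shows that every pole of $\rho_*$ has type B or C. Conversely, let $t$ have type B. Then $\theta\chi'(h+t)=\phi'$, which is nonzero for all but countably many $x$. Letting $y\to h(x)+t$ in (9) gives $\chi'=\lim(\chi-\phi)\rho_*$. Hence

$$\text{every number of type B is a simple pole of }\rho_*\text{ with residue }1. \tag{12}$$

These statements also hold for the true scores whenever they are meromorphic on $\mathbb C$.

**Step 1: $\psi$ has degree at most two.**
Suppose $\phi(x_1)$ is not a critical value of $\chi$. Each root of $\chi=\phi(x_1)$ continues to an analytic function $y(x)$ with $\chi(y(x))=\phi(x)$. If $y-g$ and $y-h$ were both nonconstant, they would avoid the poles of $b_*$ and $\rho_*$ for all but countably many $x$. Then (9) would give $\phi'=\phi\chi'(y)$. Together with $\phi'=y'\chi'(y)$, this makes $y-g$ constant after all.

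So every root equals $g(x_1)+t$ with $t$ of type A, or $h(x_1)+t$ with $t$ of type B. Thus $\chi$ takes uncountably many values at most twice on $\mathbb C/\Gamma$. By Picard's great theorem, it is meromorphic on the compactification of $\mathbb C/\Gamma$. Since $h-g$ is nonconstant, its degree $n\le2$ is the number of types among A and B that occur.

If $t$ has type A, then $t$ is not real, by (1), and $\bar t$ also has type A. So $\Gamma$ contains a nonzero imaginary number. If type A does not occur, then $n=1$. In that case $\psi$ has no critical point, and hence no real period. Also $\Gamma\ne0$, because a real Möbius function of $y$ is unbounded. Since $\Gamma$ is invariant under conjugation, two possibilities remain: $\Gamma$ is a lattice, or $\Gamma=(2\pi i/\nu)\mathbb Z$ with $\nu>0$.

**Step 2: $\Gamma$ is not a lattice.**
Otherwise $\psi$ is elliptic of order two, and types A and B both occur. The sum of the two roots of $\chi=\phi(x)$ is constant modulo $\Gamma$, so $\theta=-\phi$. The function $\rho_*$ is also elliptic, so its residues sum to zero. By (12), it has a pole of type C. Comparing types B and C gives $\psi(y+\delta)=-\psi(y)$ for some $\delta\in\mathbb C$.

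We have $\psi'^2=P(\psi)$ for a real polynomial $P$ of degree three or four with simple roots. The last identity makes $P$ an even quartic. On $\mathbb R$, $\psi$ oscillates periodically between consecutive roots $e_1<e_2$ of $P$.

Suppose $e_1\ne-e_2$. Then the roots are $\pm e_1,\pm e_2$, and $e_1,e_2$ have the same sign. So $P(z)<0$ for real $z$ with $|z|>\sup_{\mathbb R}|\psi|$. However, for $t$ of type A, differentiating $\psi(g+t)=1/\phi$ shows that $\psi'(g+t)$ is real. Thus $P(1/\phi)\ge0$, contrary to (1).

Hence $e_1=-e_2$, and the integral of $\psi$ over a real period is $2\int_{e_1}^{e_2}z\,P(z)^{-1/2}dz=0$. So $f$ is periodic. By (7), the true score $\rho$ is periodic, contrary to (N).

From now on, $\psi$, $b_*$ and $\rho_*$ are rational in $e^{\nu y}$. In particular, $\psi$ has real finite limits $\psi_\pm$ as $\operatorname{Re}y\to\pm\infty$.

**Step 3: $I=\mathbb R$.**
Let $x_0$ be a finite endpoint of $I$, which is degenerate by Lemma 5. By (D) and (P), the true scores $b,\rho$ are meromorphic and some $t$ has type A. By continuity and (10), $t'=g(x_0)+t-h(x_0)$ is a pole of $\rho$.

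If $t'$ has type B, this pole is simple. By (10), $\chi$ is then injective near $g(x_0)+t$, so $g+t=h+t'$ near $x_0$ in $I$. If $t'$ has type C, then $g+t$ and $h+t'$ both solve $z'=\chi(z)$ and agree at $x_0$. Either way $h-g$ is constant on $I$, a contradiction.

**Step 4: $h$ is bounded, and $\rho_*$ has exactly one pole modulo $\Gamma$.**
By (1), $|\chi(y)|>\sup|\phi|$ when $|\operatorname{Re}y|$ is large. So type A forces $g$ to be bounded, and type B forces $h$ to be bounded.

Suppose $t_A$ has type A. Then $g+t_A$ is a bounded nonconstant solution of $z'=\chi(z)$ on a horizontal line. It moves strictly monotonically from a zero $z_-$ of $\chi$ to a zero $z_+$. These have different real parts, so $n=2$. They are the only zeros modulo $\Gamma$, they are simple, and

$$\chi'(z_+)<0<\chi'(z_-).$$

Since $n=2$, type B occurs too. Thus type B occurs whether or not type A does. Let $t_B$ have type B, and note that $h$ is bounded.

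Suppose some $t_C$ has type C. The same reasoning applies to $h+t_C$, so $n=2$ and type A occurs. Modulo $\Gamma$, both $g+t_A$ and $h+t_C$ move from $z_-$ to $z_+$. Hence $\phi$ and $\theta$ have the same sign.

On the other hand, as $x\to+\infty$ we have $\phi\to0$, so $h+t_B$ tends to a zero of $\chi$. This zero is not congruent to $z_+$, since $\chi$ is injective near $z_+$ and $h-g$ is analytic and nonconstant. So it is congruent to $z_-$. The identity

$$\phi\,\chi'(g+t_A)=\phi'=\theta\,\chi'(h+t_B)$$

now shows that $\phi$ and $\theta$ have opposite signs. Hence type C does not occur, and $t_B$ is the only pole of $\rho_*$ modulo $\Gamma$.

**Step 5: $\rho_*$ has finite limits $\rho_\pm$ at $\pm\infty$.**
Suppose instead that $\rho_*(w)\sim re^{sw}$ is unbounded at the end $\epsilon\in\{+,-\}$, where $r\neq0$ and $s\ne0$ is real. By (8), $Jb_*-H\rho_*$ stays bounded at that end. Also $1-\psi_\epsilon\theta\not\equiv0$, since $h$ is bounded. So $b_*(v)\sim r'e^{sv}$ with $r'\neq0$, and

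$$r'(1-\psi_\epsilon\phi)\,e^{-sg}=r(1-\psi_\epsilon\theta)\,e^{-sh}.$$

If $\psi_\epsilon=0$, this makes $h-g$ constant. Otherwise it says that

$$r'e^{s(x/\psi_\epsilon-g)}-re^{s(x/\psi_\epsilon-h)}$$

is constant. Both terms tend to zero as $sx/\psi_\epsilon\to-\infty$, by (1) and the boundedness of $h$. So the constant is zero, and $h-g$ is again constant, a contradiction.

**Step 6: the contradiction.**
Integrate $\rho_*$ around a long rectangle of height $2\pi/\nu$. By (12) and Step 4,

$$\rho_+-\rho_-=\nu>0 .$$

For the true solution, this contradicts (N).

For the auxiliary solution, choose an end $\epsilon$ at which the real number $\rho_\epsilon$ is nonzero. The limit of (8) at that end is

$$\phi'\psi_\epsilon^2=-(1-\psi_\epsilon\phi)\big[(1-\psi_\epsilon\theta)\rho_\epsilon+\psi_\epsilon\,\mu'/\mu\big].$$

This forces $\psi_\epsilon\ne0$, and it integrates to

$$\mu=c\,(1-\psi_\epsilon\phi)\,e^{-\rho_\epsilon(x/\psi_\epsilon-h)},\qquad c\neq0 .$$

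So $h-g$ grows exponentially in one direction. But $h$ is bounded and $g$ is Lipschitz. This final contradiction proves Proposition 1, and with it Theorem 1. $\square$

## 4 Examples

**A hidden nonlinear loop**
Let $X=\frac12Y+E_X$ and $Y=\sin X+E_Y$, with standard Gaussian noise. By Corollary 2, the graph is identifiable among models with Gaussian noise. By Lemma 1, however, $Y-\frac45\sin X-\frac25X$ is independent of $X$. So the distribution also has an acyclic explanation with a non-Gaussian cause. A procedure that chooses the sparsest model with independent residuals, as proposed in [1], would miss this loop even with unlimited data.

**Unique solvability cannot replace (1)**
Let $e^{E_X}$ and $e^{E_Y}$ be standard exponential, and take

$$f_X(y)=-\log(1+e^y),\qquad f_Y(x)=\log\big(e^{e^x}-1\big)-x .$$

Neither mechanism is affine. Since $f_X'<0<f_Y'$, the map $x\mapsto x-f_X(f_Y(x)+v)$ has slope at least one, so the equations always have a unique solution. One checks that $k(x):=1+f_Y'(x)$ equals $e^x+e^{-f_Y(x)}$. Then (2) becomes

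$$p(x,y)=e^{\,x-e^x-f_Y(x)}\;e^y\big(1+k(x)e^y\big)e^{-k(x)e^y}.$$

Hence $Y+\log k(X)$ is independent of $X$, and the loop has an acyclic equivalent.

**The graph can be identifiable when the mechanisms are not**
Fix $0<c<1$ and let $s(t)=2\operatorname{artanh}(c\tanh(t/2))$, so that $0<s'\le c$. Give both noise variables the logistic density $\frac14\cosh^{-2}(t/2)$. The regular models $(f_X,f_Y)=(s,-s)$ and $(-s,s)$ have the same Jacobian $1+s'(x)s'(y)$. Moreover,

$$\cosh\tfrac{x\mp s(y)}2\cosh\tfrac{y\pm s(x)}2=\cosh\tfrac x2\cosh\tfrac y2\cosh\tfrac{s(x)}2\cosh\tfrac{s(y)}2\,\big(1-c^2\tanh^2\tfrac x2\tanh^2\tfrac y2\big)$$

does not depend on the choice of sign. So the two models are equivalent. By Corollary 1, the distribution reveals the loop. It does not reveal which variable activates the other and which inhibits it.

## 5 Discussion and Conclusion

We have determined when a contractive bivariate additive noise model with feedback is equivalent to one without feedback, for arbitrary positive smooth noise densities. The exceptions form two explicit families, and both require an affine mechanism. This answers the bivariate non-Gaussian question raised in [1] within this class of densities. It also shows that the Gaussian theorem of [1] has only affine exceptions.

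The result concerns the graph, two variables, and the population distribution. It does not cover densities that vanish or are not smooth, and it gives no finite-sample guarantee. The logistic example shows that classifying equivalent pairs of cyclic models is a separate problem with exceptions of its own. That problem, and an exact classification for more variables, are not addressed here.

## References

[1] J. M. Mooij, D. Janzing, T. Heskes, and B. Schölkopf. On causal discovery with cyclic additive noise models. In *Advances in Neural Information Processing Systems 24*, pages 639–647, 2011.

[2] P. O. Hoyer, D. Janzing, J. M. Mooij, J. Peters, and B. Schölkopf. Nonlinear causal discovery with additive noise models. In *Advances in Neural Information Processing Systems 21*, pages 689–696, 2009.

[3] K. Zhang and A. Hyvärinen. On the identifiability of the post-nonlinear causal model. In *Proceedings of UAI*, 2009.

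[4] J. Peters, J. M. Mooij, D. Janzing, and B. Schölkopf. Causal discovery with continuous additive noise models. *Journal of Machine Learning Research*, 15:2009–2053, 2014.

[5] Y. Ni. Causal discovery beyond conditional independence: identifiability, algorithms, and statistical inference for directed acyclic and cyclic graphs. arXiv:2610.23543, 2026.

[6] G. Lacerda, P. Spirtes, J. Ramsey, and P. O. Hoyer. Discovering cyclic causal models by independent components analysis. In *Proceedings of UAI*, 2008.

[7] H. Dai, I. Albrecht, P. Spirtes, and K. Zhang. Distributional equivalence in linear non-Gaussian latent-variable cyclic causal models: characterization and learning. arXiv:2603.04780, 2026.

[8] M. G. Sethuraman, R. Lopez, R. Mohan, F. Fekri, T. Biancalani, and J.-C. Hütter. NODAGS-Flow: nonlinear cyclic causal structure learning. arXiv:2301.01849, 2023.

[9] A. Turkoglu, M. G. Sethuraman, and F. Fekri. SCOUT: cyclic causal discovery under soft interventions with unknown targets. arXiv:2605.16620, 2026.

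[10] E. Lukacs. A characterization of the gamma distribution. *Annals of Mathematical Statistics*, 26:319–324, 1955.

[11] J. V. Pereira and L. Pirio. *An Invitation to Web Geometry*. Springer, 2015.

[12] E. Hille. *Ordinary Differential Equations in the Complex Domain*. Wiley, 1976.

[13] A. Eremenko, L. Liao, and T. W. Ng. Meromorphic solutions of higher order Briot–Bouquet differential equations. *Mathematical Proceedings of the Cambridge Philosophical Society*, 146:197–206, 2009.

[14] J. F. Ritt. Real functions with algebraic addition theorems. *Transactions of the American Mathematical Society*, 29:361–368, 1927.

[15] H. Matsumura. *Commutative Ring Theory*. Cambridge University Press, 1986.
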